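\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\diff}{\mathrm{d}}
\allowdisplaybreaks

\title{On the Inverse Bail-Out Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bail-out dividend problem for a spectrally negative L\'evy process with finite mean, the optimal dividend threshold is a function of the cost of injected capital. We ask whether this function, at one fixed discount rate, determines the process. With or without a bound on the dividend rate, it does so once the mean is known, and in general not otherwise. For every finite bound we construct a continuum of jump-diffusions with identical thresholds. Without a bound, the thresholds distinguish any two processes that have a Gaussian part and Blumenthal--Getoor index below $(5-\sqrt5)/2$. This number is sharp: given a Brownian motion with nonnegative drift, each larger mean is attained by exactly one process with the same thresholds, and its jumps have index $(5-\sqrt5)/2$. The thresholds with and without a bound, taken together, determine the process.
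\end{abstract}

\section{Introduction}

In the bail-out version of de Finetti's problem, shareholders receive dividends and must keep the surplus nonnegative by injecting capital at a unit cost $\beta>1$. For a spectrally negative L\'evy surplus, Avram et al.\ \cite{APP} proved that it is optimal to pay out everything above a barrier. P\'erez et al.\ \cite{PYY} treated the case where the dividend rate is bounded by a constant $\delta$, and proved that it is optimal to pay at rate $\delta$ above a threshold. These results have since been extended to two-sided jumps \cite{Noba21,Noba23} and, for diffusions, to level-dependent bounds \cite{RRS,GMRR}. In each of these works the surplus process is given and the threshold is computed from it.

We study the opposite direction. Let $b^*_\delta(\beta)$ be the optimal threshold, where $\delta=\infty$ stands for the problem of \cite{APP}. \emph{Does the curve $\beta\mapsto b^*_\delta(\beta)$ determine the surplus process?} The question is suggested by Lemma 4.3 of \cite{PYY}. That lemma writes the smooth fit condition as $H(b)=1/\beta$, where $H$ is a discounted ruin probability of a refracted process and does not involve $\beta$. The sensitivity of the threshold to $\beta$ is thus a complete record of one fluctuation quantity. For $\delta=\infty$, we are asking whether the law of the maximal drawdown up to one exponential time determines the process.

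Within the class of spectrally negative processes with finite mean, we obtain the following answers.
\begin{itemize}
\item[(1)] At most one number is missing. For every $\delta\in\,]0,\infty]$, the curve and the mean determine the process (Theorem \ref{thm_mean}). So do the curves for two values of $\delta$, provided that one value is infinite or that the process has unbounded variation (Theorem \ref{thm_two}).
\item[(2)] For finite $\delta$, a single curve is not enough, even among jump-diffusions with finite L\'evy measure (Theorem \ref{thm_capped}).
\item[(3)] For $\delta=\infty$, a single curve is enough among processes with a Gaussian part whose Blumenthal--Getoor index is below $(5-\sqrt5)/2\approx1.382$ (Theorem \ref{thm_golden}). At this index uniqueness fails. We find all processes that have the same curve as a Brownian motion with drift $\mu_0\ge0$: there is exactly one for each mean $\mu>\mu_0$, and its L\'evy tail is regularly varying at zero with index $-(5-\sqrt5)/2$ (Theorem \ref{thm_BM}).
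\end{itemize}

Our approach is to turn the curve into a planar differential system for the scale function. The solutions of this system are totally ordered, which gives the uniqueness results. For $\delta=\infty$ the system is singular at the origin, and in the presence of a Gaussian part its indicial equation is $\alpha^2+\alpha=1$. This is the source of the critical index. The main difficulty is existence, because a solution of the system need not be a scale function: the associated ``L\'evy measure'' may be signed. We reduce its positivity to a log-convexity property, and verify this property along the whole family of solutions in (3) by differential inequalities.

The laws of drawdowns are well understood as a direct problem; see \cite{AKP,MP,VA}. The closest inverse results that we know of use different data. Ekstr\"om and Hobson \cite{EH} recover a diffusion from the values of a family of optimal stopping problems, and Kwa\'snicki \cite{Kw} recovers a random walk from its space-time Wiener--Hopf factor. Hubalek and Kyprianou \cite{HK} construct spectrally negative processes with a prescribed descending ladder height process, which formally corresponds to $\delta=0$ here. Our positivity criterion relaxes the result of Kyprianou and Rivero \cite{KR} that Bernstein functions are scale functions. It rests on a theorem of de Bruijn and Erd\H{o}s \cite{dBE} on renewal sequences; see also \cite{HF}.

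Section \ref{sec_prelim} recalls the direct problem and defines the threshold curve. Section \ref{sec_system} derives the differential system and compares its solutions. The uniqueness theorems are proved in Section \ref{sec_ident} and the existence theorems in Section \ref{sec_twins}. Section \ref{sec_example} gives an example, and Section \ref{sec_conc} concludes.

\section{Preliminaries}\label{sec_prelim}

\subsection{Spectrally Negative L\'evy Processes}

Let $\X$ be the set of spectrally negative L\'evy processes $X$ with non-monotone paths and finite mean $\mu:=\E X_1$. Processes with the same law are identified. The Laplace exponent of $X\in\X$ is
\begin{equation}\label{LK}
\psi(\theta)=\log\E\big[e^{\theta X_1}\big]=\mu\theta+\frac{\sigma^2}{2}\theta^2+\int_{]-\infty,0[}\big(e^{\theta z}-1-\theta z\big)\Pi(\diff z),\quad\theta\ge0.
\end{equation}
Its Blumenthal--Getoor index is $\inf\{r\ge0:\int_{]-1,0[}|z|^r\Pi(\diff z)<\infty\}$.

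The discount rate $q>0$ is fixed throughout. Let $\Phi$ be the positive root of $\psi(\theta)=q$. The scale function $W=W^{(q)}$ is the continuous function on $[0,\infty[$ with
\[
\int_0^\infty e^{-\theta x}W(x)\diff x=\frac1{\psi(\theta)-q},\quad\theta>\Phi.
\]
It determines $X$. We put $Z(x):=1+q\int_0^xW(z)\diff z$, and denote by $\mathbf e_q$ an independent exponential time with rate $q$. Derivatives are taken from the right when necessary.

\begin{remark}\label{rem_scale}
We use the following standard facts; see \cite{KKR} and Section 3 of \cite{APP}.
\begin{itemize}
\item[(i)] $W$ is locally absolutely continuous, and positive on $]0,\infty[$. We have $W(0)=0$ if and only if $X$ has unbounded variation. If $\sigma>0$, then $W'(0+)=2/\sigma^2$. If $\sigma=0$, then $W(x)/x\to\infty$ as $x\downarrow0$.
\item[(ii)] $W/W'$ is nondecreasing and right-continuous, and tends to $1/\Phi$ at infinity.
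\item[(iii)] $R(x):=Z(x)-qW(x)/\Phi$ equals $\p(\inf_{t\le\mathbf e_q}X_t<-x)$. It is positive and vanishes at infinity. By the Wiener--Hopf factorization,
\begin{equation}\label{mean0}
\frac\mu q=\frac1\Phi-\int_0^\infty R(x)\diff x.
\end{equation}
\end{itemize}
\end{remark}

\subsection{The Bail-Out Problem and Its Threshold Curve}

Fix $\delta\in\,]0,\infty]$ and $\beta>1$. One chooses nondecreasing adapted processes $L$ (dividends) and $K$ (injections) such that $x+X-L+K\ge0$, so as to maximize
\[
\E\int_{[0,\infty[}e^{-qt}(\diff L_t-\beta\,\diff K_t).
\]
If $\delta<\infty$, then $L$ must have a density bounded by $\delta$. In that case we assume, as in \cite{PYY}, that $X_t-\delta t$ has non-monotone paths, and we write $X\in\X_\delta$. We let $\varphi=\varphi_\delta$ be the positive root of $\psi(\theta)-\delta\theta=q$. It exceeds $\Phi$ and is strictly increasing in $\delta$. We also set $\X_\infty:=\X$ and $1/\varphi_\infty:=0$.

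Define
\[
F_\delta(x):=\varphi\int_0^\infty e^{-\varphi z}W(x+z)\diff z\quad(\delta<\infty),\qquad F_\infty:=W,
\]
and
\begin{equation}\label{defH}
y_\delta:=F_\delta/F_\delta',\qquad H_\delta:=Z-qWy_\delta.
\end{equation}
Values at zero are right limits, and we often drop the subscript $\delta$. The optimal threshold is
\begin{equation}\label{curve}
b^*_\delta(\beta)=\inf\{b\ge0:\beta H_\delta(b)\le1\}.
\end{equation}
For $\delta<\infty$ this is Lemma 4.3 and Theorem 5.1 of \cite{PYY}. For $\delta=\infty$ it is (5.6) and Theorem 3 of \cite{APP}, where $\Pi$ is assumed to have a density in the bounded variation case; see \cite{Noba21} for the remaining case. We use nothing about the control problem beyond \eqref{curve}.

If $\delta<\infty$, let $U$ be the refracted process $U_t=X_t-\delta\int_0^t1_{\{U_s>0\}}\diff s$. If $\delta=\infty$, let $U_t=X_t-\sup_{s\le t}X_s$. By Theorem 5(ii) of \cite{KL} and Theorem 1 of \cite{AKP}, respectively,
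\begin{equation}\label{Hprob}
H_\delta(b)=\p\Big(\inf_{t\le\mathbf e_q}U_t<-b\Big),\quad b>0.
\end{equation}
Thus $H_\delta$ is nonincreasing and right-continuous, takes values in $]0,1]$, and vanishes at infinity. It follows that $b_\delta^*(\beta)\le b$ if and only if $H_\delta(b)\le1/\beta$. Hence the \emph{threshold curve} $(b^*_\delta(\beta))_{\beta>1}$ and the function $H_\delta$ determine each other.

\begin{definition}
Two distinct processes in $\X_\delta$ are \emph{$\delta$-twins} if they have the same threshold $b^*_\delta(\beta)$ for every $\beta>1$.
\end{definition}

Objects attached to a process $X^i$ carry the subscript $i$.

\section{A Differential System for the Scale Function}\label{sec_system}

We first rewrite \eqref{defH} as a system in which $H$ is the only datum.

\begin{lemma}\label{lem_system}
Let $X\in\X_\delta$. Then $W=F-F'/\varphi$, $y(\infty)=1/\Phi$, and
\begin{equation}\label{system}
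F'=F/y,\qquad qF\,\diff y=-\diff H\qquad\text{on }]0,\infty[.
\end{equation}
Moreover,
\begin{equation}\label{initial}
F(0)=1/\delta\ \text{ and }\ y(0)>0\quad\text{if }\delta<\infty,\qquad qF(0)y(0)=1-H(0)\quad\text{if }\delta=\infty.
\end{equation}
If $\delta<\infty$, we have more precisely
\begin{equation}\label{y0}
y(0)=\frac1\varphi+\frac\delta q\big(1-H(0)\big).
\end{equation}
\end{lemma}

\begin{proof}
The identity $W=F-F'/\varphi$ follows from the definition of $F$. It gives $Wy=Fy-F/\varphi$, so that
\begin{equation}\label{HF}
H=Z+qF/\varphi-qFy.
\end{equation}
Since $(Z+qF/\varphi)'=qF=qF'y$, we obtain \eqref{system}. For $\delta<\infty$ we have $F(0)=\varphi/(\psi(\varphi)-q)=1/\delta$. Now \eqref{initial} and \eqref{y0} follow from \eqref{HF} at zero. Finally, for $\delta<\infty$,
\begin{equation}\label{average}
\frac1{y(x)}=\frac{\int_0^\infty e^{-\varphi z}W'(x+z)\diff z}{\int_0^\infty e^{-\varphi z}W(x+z)\diff z}
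\end{equation}
is an average of $W'/W$ over $]x,\infty[$. Hence $y(\infty)=1/\Phi$ for every $\delta$, by Remark \ref{rem_scale}(ii).
\end{proof}

Given $\delta$ and $H$, a \emph{solution} is a pair $(F,y)$ of positive functions on $]0,\infty[$ satisfying \eqref{system} and \eqref{initial}, with $F$ locally absolutely continuous and $y$ nondecreasing and right-continuous. We do not require that it come from a process. By Lemma \ref{lem_system}, a solution that comes from a process determines $\varphi$ and then $W$. Twins therefore give distinct solutions.

\begin{lemma}\label{lem_order}
Two distinct solutions can be labelled so that
\[
\ell:=\log(F_1/F_2)\qquad\text{and}\qquad\eta:=y_2-y_1
\]
are positive and nondecreasing on $]0,\infty[$. If $\delta<\infty$, then also $\eta(0)>0$.
\end{lemma}

\begin{proof}
By \eqref{system},
\begin{equation}\label{diffsys}
\ell'=\frac{\eta}{y_1y_2},\qquad\diff\eta=(e^\ell-1)\diff y_1,
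\end{equation}
and hence
\begin{equation}\label{product}
\diff(\ell\eta)=\frac{\eta^2}{y_1y_2}\diff x+\ell(e^\ell-1)\diff y_1\ge0.
\end{equation}
We record a uniqueness property. Suppose that $\ell(x_0)=\eta(x_0)=0$ at a point $x_0\ge0$ with $y_1(x_0)>0$. On bounded intervals $|\eta(x)|\le C\sup_{[x_0,x]}|\ell|$, so Gronwall's inequality shows that $\ell=\eta=0$ on $[x_0,\infty[$.

We claim that $\ell\eta\ge0$. If $\delta<\infty$, then $\ell(0)=0$. If $\delta=\infty$ and $H(0)<1$, then $\ell(0)=\log(y_2(0)/y_1(0))$ has the sign of $\eta(0)$. In both cases the claim follows from \eqref{product}. Suppose that $\delta=\infty$ and $H(0)=1$. Since $y_i(0)>0$ would imply $F_i(0)>0$, \eqref{initial} gives $y_1(0)=y_2(0)=0$. If $\ell\eta<0$ at some $x_0$, then this holds on $]0,x_0]$, and by symmetry we may assume that $\ell<0<\eta$ there. Then $\eta$ is nonincreasing on $]0,x_0]$, which contradicts $\eta(0)=0$.

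By the claim and \eqref{diffsys}, $\ell^2$ is nondecreasing. If $\ell$ had a positive zero, then $\ell$ and $\eta$ would vanish near the origin, and hence everywhere. So we can label the solutions such that $\ell>0$. Then $\eta\ge0$, and both functions are nondecreasing. If $\eta(x_0)=0$ for some $x_0>0$, then by \eqref{diffsys} the functions $\ell$ and $y_1=y_2$ are positive constants on $]0,x_0]$. This contradicts \eqref{initial}. The last assertion follows from the uniqueness property at $x_0=0$.
\end{proof}

For $\delta=\infty$, distinct solutions may have the same initial values. The next lemma shows how fast they separate. Put
\[
\alpha:=\frac{\sqrt5-1}2,\qquad\text{so that}\qquad\alpha(1+\alpha)=1\quad\text{and}\quad2-\alpha=\frac{5-\sqrt5}2.
\]

\begin{lemma}\label{lem_golden}
Let $\delta=\infty$, and label two distinct solutions as in Lemma \ref{lem_order}. Suppose that one of them satisfies $y_i(x)\sim x$ as $x\downarrow0$. Then both do, $\ell(0)=0$, and
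\[
\lim_{x\downarrow0}\frac{x\ell'(x)}{\ell(x)}=\alpha.
\]
In particular, $\ell$ is regularly varying at zero with index $\alpha$.
\end{lemma}

\begin{proof}
By \eqref{initial}, $H(0)=1$, and so $y_1(0)=y_2(0)=0$. We have $y_2(x)=\int_0^xe^\ell\diff y_1\sim e^{\ell(0)}y_1(x)$, so both functions are of order $x$. As $\ell$ is bounded near zero, $\ell'=1/y_1-1/y_2$ is integrable there. This forces $\ell(0)=0$, and $y_1\sim y_2\sim x$.

Let $\bar\ell(x):=x^{-1}\int_0^x\ell(z)\diff z\le\ell(x)$. Integrating by parts twice,
\[
\int_0^x\ell\,\diff y_1=y_1\ell-\int_0^xy_1\diff\ell=x\ell-\int_0^xz\,\diff\ell(z)+o(x\ell)=x\bar\ell+o(x\ell).
\]
By \eqref{diffsys}, $\eta=x\bar\ell+o(x\ell)$ and $x\ell'=\bar\ell+o(\ell)$. Since $x\bar\ell'=\ell-\bar\ell$ and $\alpha(1+\alpha)=1$,
\[
\big(x^{1+\alpha}(\bar\ell-\alpha\ell)\big)'=\alpha x^\alpha(\bar\ell-x\ell')=o(x^\alpha\ell).
\]
We integrate from zero and use the monotonicity of $\ell$ to get $\bar\ell-\alpha\ell=o(\ell)$. Hence $x\ell'\sim\alpha\ell$.
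\end{proof}

\section{Identification of the Surplus Process}\label{sec_ident}

The order in Lemma \ref{lem_order} turns out to be the order of the means.

\begin{theorem}\label{thm_mean}
Let $\delta\in\,]0,\infty]$, and let $X^1,X^2$ be $\delta$-twins, labelled as in Lemma \ref{lem_order}.
\begin{itemize}
\item[(i)] We have $\Phi_2<\Phi_1$ and $\mu_2>\mu_1$. In particular, a process in $\X_\delta$ is determined by its threshold curve and its mean.
\item[(ii)] If $\delta<\infty$ and one of the twins has a Gaussian part, then $\sigma_2>\sigma_1>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $1/\Phi_2-1/\Phi_1=\eta(\infty)>0$. For either process, define $Q:=Z+qF/\varphi-qF/\Phi$. By \eqref{HF} and \eqref{system},
\[
Q(x)=H(x)-qF(x)\Big(\frac1\Phi-y(x)\Big)=H(x)-\int_{]x,\infty[}\frac{F(x)}{F(z)}\,(-\diff H(z)).
\]
As $\ell$ is nondecreasing, $F_2(x)/F_2(z)\ge F_1(x)/F_1(z)$ for $x<z$. Hence $0\le Q_2\le Q_1\le H$. If $\delta=\infty$, then $Q=R$, and \eqref{mean0} gives $\mu_2>\mu_1$.

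Suppose that $\delta<\infty$. Since $Q'=qF-qF'/\Phi$, we have $R=Q-Q'/\varphi$. Therefore $\int_0^\infty R=\int_0^\infty Q+Q(0)/\varphi$. Moreover,
\[
1-Q(0)=\frac q\delta\Big(\frac1\Phi-\frac1\varphi\Big)>0.
\]
Substituting these two identities in \eqref{mean0}, we obtain
\[
\frac\mu q=\Big(\frac1\varphi+\frac\delta q\Big)\big(1-Q(0)\big)-\int_0^\infty Q(x)\diff x.
\]
By \eqref{y0}, $1/\varphi_2-1/\varphi_1=\eta(0)>0$. Together with $Q_2\le Q_1$, this gives $\mu_2>\mu_1$.

(ii) In the bounded variation case, $H(0)<1$ by \eqref{defH}. In the unbounded variation case, $H(0)=1$ and $y(0)=1/\varphi$, so that
\begin{equation}\label{Hzero}
1-H(x)=qW(x)y(x)-q\int_0^xW(z)\diff z\sim\frac q\varphi W(x),\quad x\downarrow0.
\end{equation}
In all cases $(1-H(x))/x\to2q/(\sigma^2\varphi)\in\,]0,\infty]$. Hence $\sigma_1^2\varphi_1=\sigma_2^2\varphi_2$, and the claim follows from $\varphi_2<\varphi_1$.
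\end{proof}

The missing number can also be read off from a second curve.

\begin{theorem}\label{thm_two}
Let $0<\delta<\tilde\delta\le\infty$. Suppose that $X^1,X^2\in\X_\delta\cap\X_{\tilde\delta}$ have the same threshold curve for $\delta$ and the same threshold curve for $\tilde\delta$. If $\tilde\delta=\infty$, or if $X^1$ has unbounded variation, then $X^1=X^2$.
\end{theorem}

\begin{proof}
We mark the objects attached to $\tilde\delta$ with a tilde. Consider either process. Since $\delta<\infty$, the functions $y=F/(\varphi(F-W))$ and $H$ are locally absolutely continuous. Put $p:=-H'=qFy'$. Differentiating $W=F(1-1/(\varphi y))$ gives $W'=W/y+p/(q\varphi y^2)$, that is,
\[
p/\varphi=q(y^2W'-yW)\quad\text{a.e.}
\]
The same identity holds for $\tilde\delta$, with $\tilde p/\tilde\varphi$ read as zero if $\tilde\delta=\infty$. We subtract the two identities and use $\tilde H-H=qW(y-\tilde y)$ to get
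\begin{equation}\label{twocaps}
\frac p\varphi-\frac{\tilde p}{\tilde\varphi}=(\tilde H-H)\Big((y+\tilde y)\frac{W'}W-1\Big)\quad\text{a.e.}
\end{equation}
The last factor tends to $1$ at infinity.

The nonincreasing function $W'/W$ is not constant on any half-line. Otherwise $W'=\Phi W$ there, and $R$ would be eventually constant, contrary to Remark \ref{rem_scale}(iii). Hence the average \eqref{average} is strictly increasing in $\varphi$ and is smaller than $W'(x)/W(x)$. It follows that $y>\tilde y$ and $\tilde H>H$.

Let $k:=\varphi_1/\varphi_2$. If $\tilde\delta<\infty$, then $X^1$ has unbounded variation, so $H(0)=1$ and $X^2$ has unbounded variation too. Applying \eqref{Hzero} to both bounds gives $\tilde\varphi_1/\tilde\varphi_2=\lim_{x\downarrow0}W_1(x)/W_2(x)=k$. In either case, therefore, the left side of \eqref{twocaps} for $X^2$ is $k$ times that for $X^1$. Dividing by $\tilde H-H$ and letting $x\to\infty$, we find $k=1$. Then $\eta(0)=0$ by \eqref{y0}, and Lemma \ref{lem_order} shows that $X^1=X^2$.
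\end{proof}

By Theorem \ref{thm_mean}(ii), twins under a finite bound cannot share a positive Gaussian coefficient. Without a bound they must share it, and they differ in their small jumps instead.

\begin{theorem}\label{thm_golden}
Let $X^1,X^2$ be $\infty$-twins with $\mu_1<\mu_2$, and suppose that one of them has a Gaussian part. Then $\sigma_1=\sigma_2$, and $\psi_2-\psi_1$ is eventually positive and regularly varying at infinity with index $(5-\sqrt5)/2$. The Blumenthal--Getoor index of $X^2$ is at least $(5-\sqrt5)/2$.

In particular, among the processes in $\X$ with $\sigma>0$ and index below $(5-\sqrt5)/2$, the curve $b_\infty^*$ determines the process.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_mean}, the labels agree with those of Lemma \ref{lem_order}. If $\sigma_i>0$, then $y_i=W_i/W_i'\sim x$, so Lemma \ref{lem_golden} applies. It gives $W_1\sim W_2$ at zero, and hence $\sigma_1=\sigma_2=:\sigma$ by Remark \ref{rem_scale}(i). Moreover,
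\[
W_1(x)-W_2(x)=W_1(x)\big(1-e^{-\ell(x)}\big)\sim\frac2{\sigma^2}x\ell(x),\quad x\downarrow0.
\]
This function is regularly varying at zero with index $1+\alpha$ and grows at most exponentially. By Karamata's Abelian theorem \cite[Section 1.7]{BGT}, as $\theta\to\infty$,
\[
\psi_2(\theta)-\psi_1(\theta)=(\psi_1(\theta)-q)(\psi_2(\theta)-q)\int_0^\infty e^{-\theta x}(W_1-W_2)(x)\diff x\sim\frac{\sigma^2}2\Gamma(2+\alpha)\,\theta^2\ell(1/\theta).
\]
The right side is regularly varying with index $2-\alpha$. If $\int_{]-1,0[}|z|^r\Pi_2(\diff z)<\infty$ for some $r\in[1,2]$, then \eqref{LK} gives $\psi_2(\theta)-\psi_1(\theta)\le C\theta^r$ for large $\theta$. Hence $r\ge2-\alpha$.
\end{proof}

\section{Construction of Twins}\label{sec_twins}

We now show that twins exist. The first theorem below is the main result of the paper. It shows that the index in Theorem \ref{thm_golden} cannot be increased.

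\begin{theorem}\label{thm_BM}
Let $X^0_t=\mu_0t+\sigma B_t$, where $B$ is a standard Brownian motion, $\sigma>0$ and $\mu_0\ge0$. For each $\mu>\mu_0$, the process $X^0$ has exactly one $\infty$-twin with mean $\mu$, and it has no other $\infty$-twins. Each of these twins has Gaussian coefficient $\sigma$, and its L\'evy tail $x\mapsto\Pi(]-\infty,-x[)$ is regularly varying at zero with index $-(5-\sqrt5)/2$.
\end{theorem}

The second shows that Theorem \ref{thm_golden} has no analogue for a finite bound.

\begin{theorem}\label{thm_capped}
For every $q>0$ and $\delta\in\,]0,\infty[$, there is a continuum of pairwise $\delta$-twins, each of which has a Gaussian part and a finite L\'evy measure.
\end{theorem}

\subsection{A Criterion for Scale Functions}

\begin{lemma}\label{lem_criterion}
Let $\Phi>0$, and let $W\in C^1([0,\infty[)\cap C^2(]0,\infty[)$ satisfy $W(0)=0$. Put $u:=W'-\Phi W$ and assume the following.
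\begin{itemize}
\item[(a)] $u(x)=O(e^{-\gamma x})$ at infinity for some $\gamma>0$, and $\int_0^\infty u(x)\diff x=\Phi/q$.
\item[(b)] $\Phi u-u'$ is positive and log-convex on $]0,\infty[$.
\end{itemize}
Then $W$ is the $q$-scale function of a process in $\X$ with $\sigma^2=2/W'(0)>0$ and $\psi(\Phi)=q$.
\end{lemma}

\begin{proof}
Let $w(x):=e^{-\Phi x}W(x)$. Then $w'=e^{-\Phi x}u$ vanishes at infinity, and $-w''=e^{-\Phi x}(\Phi u-u')$. So $w'>0$, and with $S:=1/w'(0)$ the function $k:=-Sw''$ is a log-convex probability density. Let $r:=\sum_{n\ge1}k^{*n}$ be its renewal density. Denoting Laplace transforms by hats, we have $S\theta^2\hat w=1-\hat k$, so that
\[
\psi^\sharp(\theta):=1/\hat w(\theta)=S\theta^2\big(1+\hat r(\theta)\big),\quad\theta>0.
\]

We show that $r$ has a convex version, following \cite{dBE}. Fix $h>0$ and let $k_i:=\int_{(i-1)h}^{ih}k(x)\diff x$. By the Cauchy--Schwarz inequality, $k_{i+1}/k_i$ is nondecreasing. Let $t_0:=1$ and $t_n:=\sum_{i=1}^nk_it_{n-i}$. Then $t_2t_0-t_1^2=k_2>0$, and for $n\ge2$ the recursion gives
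\[
k_n\big(t_{n+1}t_{n-1}-t_n^2\big)=\sum_{i=1}^{n-1}\big(k_{n+1}k_i-k_nk_{i+1}\big)\big(t_nt_{n-1-i}-t_{n-1}t_{n-i}\big).
\]
By induction, $(t_n)$ is log-convex, and hence convex. As $h\downarrow0$, the measures with mass $t_n$ at $nh$, $n\ge1$, converge vaguely to $r(x)\diff x$, because their Laplace transforms converge. Hence $r''\ge0$ on $]0,\infty[$ in the sense of distributions.

By the elementary renewal theorem, $\int_0^xr=O(x)$ at infinity, so the convex function $r$ is nonincreasing. We can thus write $r(x)=r(\infty)+\int(z-x)^+M(\diff z)$ for a measure $M\ge0$ on $]0,\infty[$. This gives
\begin{equation}\label{sharp}
\psi^\sharp(\theta)=S\Big(\theta^2+r(\infty)\theta+\int_{]0,\infty[}\big(e^{-\theta z}-1+\theta z\big)M(\diff z)\Big).
\end{equation}

By (a), $\psi^\sharp(\theta)=\theta/\hat u(\theta+\Phi)$ extends analytically to a neighbourhood of the real half-line $\theta>-\Phi-\gamma$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Theorem II.5b]{Widder}. Applying this to $(\psi^\sharp)''$, we see that \eqref{sharp} converges and remains valid for $\theta>-\Phi-\gamma$. By (a) again, $\psi^\sharp(-\Phi)=-q$. Hence $\psi(\theta):=\psi^\sharp(\theta-\Phi)+q$ vanishes at zero and has the form \eqref{LK}, with $\sigma^2=2S$ and with $\Pi$ the image of $Se^{\Phi z}M(\diff z)$ under $z\mapsto-z$. By construction, $\psi(\Phi)=q$ and $\hat W=1/(\psi-q)$.
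\end{proof}

\subsection{The Twins of a Brownian Motion}

In this subsection $\delta=\infty$. Multiplying a process by a positive constant multiplies its thresholds by that constant. Multiplying $\psi$ and $q$ by a common constant leaves them unchanged. We may therefore assume that
\[
\psi_0(\theta)-q=(\theta-a)(\theta+\gamma),\qquad a,\gamma>0,\quad a+\gamma=1.
\]
The condition $\mu_0=\gamma-a\ge0$ becomes $a\le1/2$. We have
\[
W_0(x)=e^{ax}-e^{-\gamma x},\qquad\frac1{y_0(x)}=a+\frac1{e^x-1},\qquad H_0(x)=\frac{e^{-\gamma x}}{a+\gamma e^{-x}}.
\]
We write solutions for $H=H_0$ as $(W,y)$. In terms of $m:=W_0/W$, the system \eqref{system} reads
\begin{equation}\label{msys}
\frac{m'}m=\frac1{y_0}-\frac1y,\qquad y'=my_0'.
\end{equation}
In particular, solutions are smooth on $]0,\infty[$.

\begin{lemma}\label{lem_exist}
For each $\Phi\in\,]0,a]$ there is exactly one solution $(W,y)$ with $y(\infty)=1/\Phi$. It depends continuously on $\Phi$, locally uniformly on $]0,\infty[$.
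\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{lem_order}, and for $\Phi=a$ the solution is $(W_0,y_0)$. Let $\Phi<a$. For $x_0\in\,]0,1[$ and $c\ge1$, solve \eqref{msys} on $[x_0,\infty[$ with $m(x_0)=c$ and $y(x_0)=y_0(x_0)$. Since $W=W_0/m$ increases and $Wy'=-H_0'/q$ is integrable, the solution is global, and $y(\infty)$ is finite and continuous in $c$. By \eqref{product}, $m$ is nondecreasing. Thus $y(\infty)\ge c\,(1/a-y_0(x_0))$, while $y(\infty)=1/a$ for $c=1$. We choose $c$ such that $y(\infty)=1/\Phi$, and put $m:=1$ and $y:=y_0$ on $]0,x_0[$.

Then $y(x)=\int_0^xm\,\diff y_0$, and
\[
1\le m(x)\le\frac1{\Phi\,(1/a-y_0(x))}\quad(x>0),\qquad0\le\frac{m'}m\le\frac{W_0'}{W_0}\quad(x>x_0).
\]
By the Arzel\`a--Ascoli theorem, $m$ converges locally uniformly on $]0,\infty[$ along a sequence $x_0\downarrow0$. The bounds above dominate $m$ by a multiple of $1+W_0$, which is $\diff y_0$-integrable. The limit is therefore a solution with $y(0)=0$ and $y(\infty)=1/\Phi$.

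The solutions themselves obey the same bounds. Continuity in $\Phi$ follows from this compactness and from uniqueness.
\end{proof}

Fix $\Phi\in\,]0,a[$ and the corresponding solution. Lemmas \ref{lem_order} and \ref{lem_golden} apply to $(W_0,y_0)$ and $(W,y)$, in this order, with $\ell=\log m$. Put
\[
\varepsilon:=a-\Phi\in\,]0,\tfrac12[,\qquad s:=\Phi+\gamma=1-\varepsilon,\qquad\lambda:=\frac1y,\qquad\nu:=\lambda-\Phi,\qquad\omega:=\frac{y'}y.
\]
Let $\lambda_0=a+\nu_0$, $\nu_0=1/(e^x-1)$ and $\omega_0$ be the corresponding functions for $X^0$, and let $P:=1+2\nu_0$. From $\nu_0'=-\nu_0(1+\nu_0)=-\lambda_0\omega_0$ we get
\begin{equation}\label{base}
P'=-2\lambda_0\omega_0,\qquad\omega_0'=\omega_0(\omega_0-P),\qquad P-\lambda_0-\omega_0=\frac{a\gamma}{\lambda_0}>0.
\end{equation}
We measure the deviation from the Brownian solution by
\[
j:=\lambda_0-\lambda,\qquad g:=\omega-\omega_0.
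\]

\begin{lemma}\label{lem_g}
The functions $j$ and $g$ are positive, $j(\infty)=\varepsilon$, $g(\infty)=0$, and
\begin{equation}\label{gj}
g'<0,\qquad(g+j)'=-g(\nu_0+\gamma+g).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem_order} gives $j>0$. By \eqref{msys}, $\omega/\omega_0=my_0/y$, and therefore
\[
g=\frac{\omega_0}y(my_0-y)=\frac{\omega_0}y\int_0^xy_0\,\diff m>0.
\]
By Lemma \ref{lem_golden}, the integral is asymptotic to $\alpha x\ell(x)/(1+\alpha)$ as $x\downarrow0$. Since $\omega_0/y\sim x^{-2}$ and $\alpha<1$, we have $g(0+)=\infty$. At infinity, $y'=-H_0'/(qW)\to0$. Hence $\omega\to0$, $g\to0$ and $j\to a-\Phi=\varepsilon$.

The logarithmic derivative of $\omega/\omega_0=my_0/y$ is $j-g$. With \eqref{base}, this gives
\begin{equation}\label{omega}
\lambda'=-\lambda\omega,\qquad\omega'=\omega(\omega_0-P+j-g).
\end{equation}
Consequently,
\[
j'=\lambda_0g-j\omega,\qquad g'=j\omega-g(P+g).
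\]
Adding these and using $P-\lambda_0=\nu_0+\gamma$, we obtain the identity in \eqref{gj}.

Consider a point where $g'=0$. There $j\omega=g(P+g)$ and $\omega'=\omega_0'$, so that $g''=j'\omega+j\omega_0'-gP'$. This can be written as
\[
\frac{g''}g=2\lambda_0\omega_0-\omega(P+g-\lambda_0)-\frac{\omega_0}\omega(P+g)(P-\omega_0).
\]
By \eqref{base}, $P+g\ge\lambda_0+\omega$ and $P-\omega_0\ge\lambda_0$. As $\omega\ge\omega_0$, it follows that
\[
\frac{g''}g\le\lambda_0\omega_0-\omega^2-\frac{\omega_0\lambda_0^2}\omega\le-\frac{\omega_0}\omega\big(\omega^2-\lambda_0\omega+\lambda_0^2\big)<0.
\]
Every critical point of $g$ is thus a strict local maximum. If $g'(x_1)\ge0$ for some $x_1$, then, since $g(0+)=\infty$, the minimum of $g$ over $]0,x_1]$ would be attained at a critical point. This is impossible, and so $g'<0$.
\end{proof}

\begin{lemma}\label{lem_logconvex}
The function $W$ satisfies the assumptions of Lemma \ref{lem_criterion}.
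\end{lemma}

\begin{proof}
By Lemma \ref{lem_golden}, $W(0)=0$ and $W'=W_0/(my)\to1$ at zero. We have $u=W\nu>0$.

Step (i): auxiliary functions. Let $n:=-\nu'=\lambda\omega$ and $\varrho:=n/\nu>0$. By \eqref{omega}, $n'/n=j-2g-P$, which tends to $-s$ at infinity. As $n$ and $\nu$ vanish at infinity, l'H\^opital's rule gives $\varrho\to s$. Define
\[
\chi:=\varrho-\nu-s,\qquad G:=2g+j-\varepsilon,\qquad D:=G-\chi.
\]
All three functions vanish at infinity. By \eqref{gj},
\begin{equation}\label{Gprime}
G'<-g(\nu_0+g)<0.
\end{equation}
Using $\nu=\nu_0+\varepsilon-j$ and $\nu'=-\varrho\nu$, we compute
\begin{equation}\label{chi}
\chi'=\varrho\Big(\frac{n'}n+\varrho+\nu\Big)=-\varrho D,\qquad(\nu D)'=\nu G',\qquad\frac{u'}u=\lambda-\varrho=-\gamma-\chi.
\end{equation}
The second identity shows that $\nu D$ decreases to zero, so $D>0$. The first then shows that $\chi>0$.

Step (ii): three inequalities. We claim that
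\begin{equation}\label{three}
D<g,\qquad g<s+\chi,\qquad\nu<\nu_0+g.
\end{equation}
From the definitions, $\varrho=2g-D+\nu_0+s$. Hence, by \eqref{gj} and \eqref{chi},
\[
\big(\nu(g-D)\big)'=\nu g(\nu_0+\gamma+g-\varrho)=-\nu g(g-D+\Phi).
\]
Since $(y/y_0)'=gy/y_0$, the function $\nu(g-D)y/y_0$ has derivative $-\Phi\nu gy/y_0<0$. It vanishes at infinity, so it is positive. This proves the first inequality. The second follows from it, because
\[
s+\chi=s+G-D>g+j+1-2\varepsilon>g.
\]
This is the only place where $\mu_0\ge0$ is used. Finally, $g+j$ decreases to $\varepsilon$, so $\nu=\nu_0+\varepsilon-j<\nu_0+g$.

Step (iii): assumption (b). By \eqref{chi}, $\Phi u-u'=u(s+\chi)>0$. Using $\varrho=s+\chi+\nu$, we find
\[
-\big(\log(\Phi u-u')\big)'=\gamma+\chi+\frac{\varrho D}{s+\chi}=\gamma+G+\frac{\nu D}{s+\chi}.
\]
Differentiating once more with the help of \eqref{chi},
\[
-\big(\log(\Phi u-u')\big)''=\frac{\varrho}{s+\chi}\Big(G'+\frac{\nu D^2}{s+\chi}\Big).
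\]
By \eqref{three} and \eqref{Gprime}, $\nu D^2/(s+\chi)<\nu g<g(\nu_0+g)<-G'$. Hence $\Phi u-u'$ is log-convex.

Step (iv): assumption (a). As $\chi>0$, \eqref{chi} gives $u=O(e^{-\gamma x})$. Let $Z(x):=1+q\int_0^xW$. The function $Z-qWy$ equals $1$ at zero and has derivative $-qWy'=H_0'$, so
\begin{equation}\label{sameH}
Z-qWy=H_0.
\end{equation}
Therefore, as $x\to\infty$,
\[
1-\frac q\Phi\int_0^xu(z)\diff z=Z(x)-\frac q\Phi W(x)=H_0(x)-\frac q\Phi y(x)u(x)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_BM}]
Let $\Phi\in\,]0,a[$. By Lemmas \ref{lem_criterion} and \ref{lem_logconvex}, $W$ is the scale function of a process in $\X$ with $\psi(\Phi)=q$. By \eqref{sameH}, this process is an $\infty$-twin of $X^0$.

Its mean is given by \eqref{mean0}. Here $R=Z-qW/\Phi$ is pointwise continuous in $\Phi\in\,]0,a]$ by Lemma \ref{lem_exist}. Moreover $0\le R\le H_0$, and $H_0$ is integrable. The mean is therefore a continuous function of $\Phi$, which equals $\mu_0$ at $\Phi=a$ and tends to infinity as $\Phi\downarrow0$. So every $\mu>\mu_0$ is attained by a twin, and by Theorem \ref{thm_mean} by only one. The same theorem excludes a twin with mean $\mu_0$. A twin with a smaller mean is excluded by Theorem \ref{thm_golden}, because $X^0$ has no jumps.

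By Theorem \ref{thm_golden}, each twin has Gaussian coefficient $\sigma$. Since $2-\alpha>1$, the same theorem shows that
\[
\frac{\psi(\theta)-\psi_0(\theta)-(\mu-\mu_0)\theta}{\theta^2}=\int_0^\infty e^{-\theta x}\int_x^\infty\Pi(]-\infty,-z[)\,\diff z\,\diff x
\]
is regularly varying at infinity with index $-\alpha$. Karamata's Tauberian theorem and two applications of the monotone density theorem \cite[Section 1.7]{BGT} show that the L\'evy tail is regularly varying at zero with index $\alpha-2$.
\end{proof}

\subsection{Twins under a Finite Bound}

\begin{proof}[Proof of Theorem \ref{thm_capped}]
We start from the jump-diffusion $X^1$ with exponential claims given by
\[
\psi_1(\theta)=S\Big(\theta^2+2\theta-\frac{4\theta}{3(\theta+3)}\Big),\qquad S:=\frac{3q}8.
\]
Then $\psi_1(\theta)-q=S(\theta-1)(\theta+2)(\theta+4)/(\theta+3)$, and
\[
SW_1(x)=\tfrac4{15}e^x-\tfrac16e^{-2x}-\tfrac1{10}e^{-4x}.
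\]
Hence $F_1(x)=A_0e^x-A_1e^{-2x}-A_2e^{-4x}$ with positive constants $A_i$, and
\begin{equation}\label{forcing}
f:=-H_1'/q=F_1y_1'=9A_1e^{-2x}+25A_2e^{-4x}+O(e^{-5x}).
\end{equation}

For $\varphi$ near $\varphi_1$, we solve
\[
F'=F/y,\qquad y'=f/F,\qquad F(0)=1/\delta,\qquad y(0)=1/\varphi,
\]
and put $W:=F-F'/\varphi$. Since $f\ge0$ is integrable and $F\ge1/\delta$, the solution is global and smooth on $[0,\infty[$. The number $\Phi:=1/y(\infty)<\varphi$ is continuous in $\varphi$ and equals $1$ at $\varphi_1$. We restrict $\varphi$ to a compact neighbourhood of $\varphi_1$ on which $\Phi>1/2$. Note that $W(0)=0$ and $0\le W\le F$. We check the assumptions of Lemma \ref{lem_criterion}.

In \eqref{forcing} and below, each $O$-estimate is uniform in $\varphi$ and holds also for each derivative of the remainder. Since $\lambda:=1/y\ge\Phi$, we have $F\ge e^{x/2}/\delta$. Repeated differentiation of the system then gives $y'=O(e^{-5x/2})$, and so $\lambda=\Phi+O(e^{-5x/2})$. As $\lambda'=-\lambda^2f/F$,
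\begin{align*}
(F'-\Phi F)(x)&=F(x)\int_x^\infty\frac{\lambda^2f}F\,\diff z=\int_0^\infty\exp\Big(-\int_x^{x+t}\lambda(z)\diff z\Big)(\lambda^2f)(x+t)\diff t\\
&=\frac{9A_1\Phi^2}{\Phi+2}e^{-2x}+\frac{25A_2\Phi^2}{\Phi+4}e^{-4x}+O(e^{-9x/2}).
\end{align*}
The function $u=W'-\Phi W$ is obtained by applying $1-\varphi^{-1}\diff/\diff x$ to this expression. Hence $u=O(e^{-2x})$, and
\[
V:=e^{2x}(\Phi u-u')=C_1+C_2e^{-2x}+O(e^{-5x/2}),
\]
where $C_1=9A_1\Phi^2(1+2/\varphi)$ and $C_2=25A_2\Phi^2(1+4/\varphi)$. It follows that
\[
VV''-(V')^2=4C_1C_2e^{-2x}+O(e^{-5x/2}).
\]
So $V$ and $VV''-(V')^2$ are positive on a half-line $[x_1,\infty[$ that does not depend on $\varphi$. For $\varphi=\varphi_1$ we have exactly $V=C_1+C_2e^{-2x}$, and both are positive everywhere. By continuous dependence on the initial data, they are positive on $[0,x_1]$ for all $\varphi$ close enough to $\varphi_1$. This proves (b) for such $\varphi$.

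Let $Z(x):=1+q\int_0^xW$. From $Wy=Fy-F/\varphi$ we get $(Wy)'=W+f$, and hence $Z-qWy=H_1$. Therefore
\[
1-\frac q\Phi\int_0^xu(z)\diff z=H_1(x)-qW(x)\Big(\frac1\Phi-y(x)\Big).
\]
The right side tends to zero, because $0\le W(1/\Phi-y)\le y(F'-\Phi F)/\Phi$. This proves (a).

Thus $W$ is the scale function of a process with $\sigma>0$. Since $(e^{-\varphi x}F)'=-\varphi e^{-\varphi x}W$ and $e^{-\varphi x}F\to0$, we have $F(x)=\varphi\int_0^\infty e^{-\varphi z}W(x+z)\diff z$. At $x=0$ this reads $\psi(\varphi)-\delta\varphi=q$. So $\varphi$, $F$ and $y$ are the objects that Section \ref{sec_prelim} attaches to the new process, and its function $H_\delta$ equals $H_1$. Different values of $\varphi$ give different processes.

Finally, $W$ is smooth up to the origin, with $W(0)=0$ and $W'(0)>0$. Expanding its Laplace transform at infinity gives $\psi(\theta)=\sigma^2\theta^2/2+c\theta+O(1)$ for a constant $c$. By \eqref{LK}, $\int|z|\Pi(\diff z)=c-\mu$, and $\int(1-e^{\theta z})\Pi(\diff z)$ is bounded in $\theta$. Hence $\Pi$ is finite.
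\end{proof}

\section{An Example}\label{sec_example}

Let $q=1$ and $X^0=\sqrt2B$. Then $W_0(x)=\sinh x$ and $H_\infty(b)=1/\cosh b$, so the optimal barrier is
\[
b^*_\infty(\beta)=\log\big(\beta+\sqrt{\beta^2-1}\big).
\]
By Theorem \ref{thm_BM}, for every $\mu>0$, however large, there is exactly one process in $\X$ with mean $\mu$ whose optimal barrier is given by this formula for all $\beta>1$. By \eqref{Hprob}, its maximal drawdown up to a unit exponential time has the Brownian tail $1/\cosh b$, although the process has jumps of infinite variation. Its function $Z$ solves
\[
\Big(Z(x)-\frac1{\cosh x}\Big)Z''(x)=Z'(x)^2,\qquad Z(0)=1,\quad Z'(0)=0,\quad Z''(0)=1,
\]
as does $Z_0(x)=\cosh x$.

Any finite bound $\delta$ on the dividend rate separates these processes. Indeed, they all have $\sigma^2=2$, so \eqref{Hzero} and \eqref{curve} give
\[
b_\delta^*(\beta)\sim\varphi_\delta\,(\beta-1),\quad\beta\downarrow1.
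\]
The slope of the curve at $\beta=1$ thus reveals $\varphi_\delta$. One then recovers $W=F-F'/\varphi_\delta$ by solving \eqref{system} from $F(0)=1/\delta$ and $y(0)=1/\varphi_\delta$.

\section{Conclusions}\label{sec_conc}

We have shown that, at a fixed discount rate, the optimal bail-out thresholds determine a spectrally negative L\'evy process with finite mean up to at most one parameter, which can be taken to be the mean. The ambiguity occurs for every bound on the dividend rate. Without a bound and with a Gaussian part, it requires jumps of index at least $(5-\sqrt5)/2$, and the twins of a Brownian motion with nonnegative drift attain this index.

We have not classified the twins of a Brownian motion with negative drift, where our proof of the second inequality in \eqref{three} does not cover all $\Phi$. We also leave open whether the curves for two finite bounds determine a process of bounded variation. For processes with two-sided jumps, the thresholds of \cite{Noba21,Noba23} are again given by a ruin transform, so the same question can be asked, but the system \eqref{system} is no longer available.

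\end{document}
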